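# Pointwise Generalization in Deep Neural Networks via a Factorized Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Xu (2026) bound the generalization gap of every fully connected network by an integral of its Riemannian Dimension, a quantity computed from the spectra of the learned features. We give a short, self-contained proof of their theorem. The prior draws each weight matrix as a product of two random factors. Its mass near a trained network is bounded below by one determinant, so the ellipsoidal covering of the Grassmannian is not needed. One self-normalized moment bound, followed by averaging over balls, turns this mass into a generalization guarantee. The hypotheses and the complexity measure are unchanged. The resulting bound is two-sided, has explicit constants, and has no $\log\log n$ term. The fully observable version follows in a few more lines.

## 1 Introduction

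The hidden features of a trained network often lie close to a subspace of small dimension. Li and Xu (2026) turned this observation into a guarantee that holds for all weights $W$ at once. For a network with widths $d_0,\dots,d_L$ and $n$ samples, their result reads informally

$$
\mathcal L_{\rm test}(W)-\mathcal L_{\rm train}(W)\lesssim\sqrt{\frac1n\sum_{l=1}^L(d_l+d_{l-1})\,d_{\rm eff}\big(\Gamma_{l-1}(W)\big)}.
$$

Here $\Gamma_{l-1}(W)$ is the Gram matrix of the features entering layer $l$, and $d_{\rm eff}$ is a logarithmic count of its large eigenvalues. The precise statement is their Theorem 5, which is Theorem 3 below.

A proof faces two difficulties. First, the prior must be fixed before the leading eigenspaces of $\Gamma_{l-1}(W)$ are known. Li and Xu guess these eigenspaces at random, and develop an anisotropic entropy theory of the Grassmannian to price the guess. Second, the metric used for chaining depends on the sample. They handle this through a sequence of reductions to a known bound for Rademacher processes.

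We remove the first difficulty by guessing a *matrix* instead of a subspace. The guess need not have orthonormal columns, so it ranges over a convex body, and the required probability is a ratio of volumes. We remove the second by dividing each increment by its own random length before chaining begins.

### 1.1 Organization and Contributions

Section 2 states the probabilistic step, Section 3 constructs the prior, and Section 4 gives the network bounds. Appendix A discusses earlier work, and Appendices B–D contain the complete proofs. No result of Li and Xu is used. The only outside tools are linear algebra and the inequalities of Cauchy–Schwarz, Jensen, Markov and Hoeffding.

**Prior Mass from One Determinant.** The main new step is Theorem 2. A linear contraction adapted to the feature spectrum maps a fixed convex body of factors to factors of networks near $W$. The determinant of this map gives the Riemannian Dimension.

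**Chaining Directly in the Mixed Metric.** Theorem 1 combines two classical ideas: symmetrization with a random variance (Panchenko, 2003) and averaging over balls (Garsia, Rodemich and Rumsey, 1970). Symmetrization is applied to a single function, and the chaining is deterministic.

## 2 Pointwise Generalization from a Single Moment Bound

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from $\mathbb P$, with empirical measure $\mathbb P_n$. Let $\ell(f;z)\in[0,1]$ be a jointly measurable loss on a class $\mathcal F$. Define the mixed semi-metric

$$
\varrho(f,g)=\sqrt{(\mathbb P_n+\mathbb P)\big(\ell(f;\cdot)-\ell(g;\cdot)\big)^2}\le\sqrt2 .
$$

For a prior $\pi$ on $\mathcal F$, the *pointwise dimension* at $f$ is

$$
H(f,\varepsilon)=\log\frac1{\pi\{g:\varrho(f,g)\le\varepsilon\}}.
$$

It is nonincreasing in $\varepsilon$. Throughout, $0/0=0$.

**Lemma 1 (Self-Normalized Increment).** *For every bounded measurable $h$,*

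$$
\mathbb E\exp\left(\frac{n\,\big((\mathbb P-\mathbb P_n)h\big)^2}{8\,(\mathbb P+\mathbb P_n)h^2}\right)\le\sqrt2 .
$$

**Theorem 1 (Multiscale Pointwise Bound).** *Fix a prior $\pi$ independent of $S$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ and $\alpha\in[0,1]$ satisfy*

$$
|(\mathbb P-\mathbb P_n)\ell(f;\cdot)|\le6\alpha+\frac{24}{\sqrt n}\int_\alpha^1\sqrt{H(f,\varepsilon)}\,d\varepsilon+13\sqrt{\frac{\log(4/\delta)}n}.
$$

This implies Theorem 2 of Li and Xu (2026).

## 3 Deep Neural Networks and the Factorized Prior

### 3.1 Network Setup and Riemannian Dimension

Let $W=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d_l\times d_{l-1}}$. Given $1$-Lipschitz activations $\sigma_l$, the features are

$$
f_0(W,x)=x,\qquad f_l(W,x)=\sigma_l\big(W_lf_{l-1}(W,x)\big).
$$

For any tuple of matrices, write $\|W\|_F^2=\sum_l\|W_l\|_F^2$. Fix $R>0$. For $\|W\|_F\le R$, put $R_n(W)=\max\{\|W\|_F,R/2^n\}$. Let $s=s(W)$ be the smallest element of $\{R2^{-j}:0\le j\le n\}$ that is at least $\|W\|_F$. Then

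$$
\|W\|_F\le s\le2R_n(W).
$$

A positive semidefinite (PSD) matrix $M$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ has effective rank and effective dimension

$$
r_{\rm eff}(M,t,\varepsilon)=\#\{k:\lambda_kt^2\ge n\varepsilon^2/2\},\qquad
d_{\rm eff}(M,t,\varepsilon)=\frac12\sum_{k\le r_{\rm eff}(M,t,\varepsilon)}\log\frac{8t^2\lambda_k}{n\varepsilon^2}.
$$

Every summand is positive. For a tuple $A=(A_l)$ of PSD matrices of sizes $d_{l-1}\times d_{l-1}$, the *Riemannian Dimension* is

$$
d_{\rm R}(A;W,\varepsilon)=\sum_{l=1}^L\Big[(d_l+d_{l-1})\,d_{\rm eff}\big(A_l,C_2R_n(W),\varepsilon\big)+\log(d_{l-1}n)\Big].
$$

Li and Xu leave the absolute constant $C_2$ unspecified. Any $C_2\ge14$ works here.

Finally, put $\|\Delta\|_A^2=\sum_l\|\Delta_lA_l^{1/2}\|_F^2$ and define the neighborhood

$$
\mathcal E(A;W,\varepsilon)=\Big\{U:\ \|U-W\|_A\le\sqrt n\,\varepsilon,\ \ \|U\|_F\le\sqrt2\,s,\ \ \operatorname{rank}U_l\le r_{\rm eff}(A_l,s,\varepsilon)\ \text{for all }l\Big\}.
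$$

### 3.2 Non-Perturbative Expansion and Transfer Constants

The theorem of Li and Xu takes as given *transfer constants* $\bar M_l=\bar M_{l\to L}(W,\varepsilon)$ such that, for both $\mathbb Q=\mathbb P_n$ and $\mathbb Q=\mathbb P$,

$$
\mathbb Q\|f_L(U,\cdot)-f_L(W,\cdot)\|_2^2\le L\sum_{l=1}^L\bar M_l^2\;\mathbb Q\|(U_l-W_l)f_{l-1}(W,\cdot)\|_2^2 .\tag{3.1}
$$

For example, (3.1) holds if $\bar M_l$ bounds the Lipschitz constant of layers $l+1,\dots,L$ of $U$. To see this, replace $W_l$ by $U_l$ in the order $l=L,\dots,1$. Replacement $l$ moves the output by at most $\bar M_l\|(U_l-W_l)f_{l-1}(W,x)\|_2$, and Cauchy–Schwarz gives (3.1).

As in their theorem, assume that the features have finite second moments. Writing $f_j=f_j(W,\cdot)$, set

$$
\Gamma_j^S=n\,\mathbb P_nf_jf_j^\top,\quad \Gamma_j^{\mathbb P}=n\,\mathbb Pf_jf_j^\top,\quad
A_l^S=L\bar M_l^2\,\Gamma_{l-1}^S,\quad A_l^{S,\mathbb P}=L\bar M_l^2\big(\Gamma_{l-1}^S+\Gamma_{l-1}^{\mathbb P}\big).
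$$

The quantities $d_{\rm R}^{S,\mathbb P}(W,\varepsilon)$ and $d_{\rm R}^S(W,\varepsilon)$ of Li and Xu are exactly $d_{\rm R}(A;W,\varepsilon)$ for $A=A^{S,\mathbb P}$ and $A=A^S$.

**Definition 1 (Valid Transfer Constants).** *Let $A$ be $A^{S,\mathbb P}$ or $A^S$. The transfer constants are valid for $A$ if (3.1) holds whenever $\|W\|_F\le R$, $\varepsilon>0$ and $U\in\mathcal E(A;W,\varepsilon)$.*

Li and Xu assume (3.1) on their bounded weight charts. A chart consists of the $U$ with $\|U\|_F\le1.58s$ whose rows in layer $l$ lie in a given subspace of dimension $r_{\rm eff}(A_l,s,\varepsilon)$. These charts cover $\mathcal E$, so Definition 1 asks for no more. Appendix D.3 also covers two other ways of localizing their hypothesis.

### 3.3 From Two Factors to the Prior Mass

For a radius $s$ and ranks $r=(r_l)$, consider factors $Z_l\in\mathbb R^{d_l\times r_l}$ and $V_l\in\mathbb R^{d_{l-1}\times r_l}$. They range over dilates of the convex body

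$$
K_{s,r}=\Big\{(Z,V):\ \|Z\|_F\le s,\ \ \max_l\|V_l\|_{\rm op}\le1\Big\}.
$$

**Definition 2 (Factorized Prior).** *Draw $s$ uniformly from $\{R2^{-j}:0\le j\le n\}$ and each $r_l$ uniformly from $\{0,\dots,d_{l-1}\}$, all independently. Then draw $(Z,V)$ uniformly from $\frac76K_{s,r}$. The prior $\pi$ is the law of $U=(Z_lV_l^\top)_{l\le L}$, where $U_l=0$ if $r_l=0$.*

**Theorem 2 (Prior Mass and Riemannian Dimension).** *Let $n\ge2$. For every $W$ with $\|W\|_F\le R$, every PSD tuple $A$, and every $\varepsilon>0$,*

$$
\log\frac1{\pi(\mathcal E(A;W,\varepsilon))}\le d_{\rm R}(A;W,\varepsilon).
$$

The statement is deterministic and one prior serves every $A$. In particular, $A$ may depend on $W$, $\varepsilon$ and the sample. The coefficient $d_l+d_{l-1}$ counts the entries in one column of $Z_l$ and one column of $V_l$.

## 4 Generalization Bounds and Comparison

Let $\ell(u,y)\in[0,1]$ be $\beta$-Lipschitz in $u$, and write $\ell_W(x,y)=\ell(f_L(W,x),y)$.

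### 4.1 The Mixed Empirical-Population Bound

**Theorem 3 (Main Theorem).** *Suppose that the features have finite second moments and the transfer constants are valid for $A^{S,\mathbb P}$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $W$ with $\|W\|_F\le R$ satisfies*

$$
|(\mathbb P-\mathbb P_n)\ell_W|\le24\beta\inf_{0\le\alpha\le1/\beta}\left\{\alpha+\frac1{\sqrt n}\int_\alpha^{1/\beta}\sqrt{d_{\rm R}^{S,\mathbb P}(W,\varepsilon)}\,d\varepsilon\right\}+13\sqrt{\frac{\log(4/\delta)}n}.\tag{4.1}
$$

For all $n\ge1$ we have $\log(4/\delta)\le5\log(2\log(2n)/\delta)$. Hence Theorem 5 of Li and Xu (2026) follows, with their constants equal to $c=1$, $C_1=30$ and $C_2=14$.

### 4.2 The Fully Observable Bound

For $0\le j<L$, put

$$
\vartheta_j=\frac{n\varepsilon^2}{2L\bar M_{j+1}^2C_2^2R_n(W)^2}.
$$

Let $P_j$ project onto the eigenvectors of $\Gamma_j^S$ with eigenvalue at least $\vartheta_j$, and let $Q_j=I-P_j$. The *subspace isomorphism* of Li and Xu, with constants $\kappa,b\ge1$, is the event that

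$$
P_j\Gamma_j^{\mathbb P}P_j\preceq\kappa P_j\Gamma_j^SP_j,\qquad\|Q_j\Gamma_j^{\mathbb P}Q_j\|_{\rm op}\le b\,\vartheta_j\tag{4.2}
$$

for all $j$, all $\|W\|_F\le R$ and all $\varepsilon\in(0,1/\beta]$.

**Theorem 4 (Observed-Sample Form).** *Suppose that the transfer constants are valid for $A^S$ and that (4.2) has probability at least $1-\delta_{\rm iso}$. Then, with probability at least $1-\delta-\delta_{\rm iso}$, (4.1) holds for all $\|W\|_F\le R$ with $d_{\rm R}^{S,\mathbb P}(W,\varepsilon)$ replaced by $d_{\rm R}^S(W,c_{\rm sub}\varepsilon)$, where $c_{\rm sub}=(1+2\kappa+b)^{-1/2}$.*

This gives their Theorem 6, whose proof also applies (3.1) on the charts of the observed spectrum.

### 4.3 Comparison with the Earlier Proof

To our knowledge, the only previous proof of the network bound is that of Li and Xu (2026).

| Task | Li and Xu (2026) | This paper |
|---|---|---|
| Handle the random metric | Swap symmetrization of the whole process, exponential-moment transfer, and an averaging lemma for random metrics | Lemma 1, for one function |
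| Obtain a pointwise bound | An imported majorizing-measure theorem, McDiarmid's inequality, ambient equivalence, and peeling | Jensen's inequality on nested balls |
| Approximate $W$ | Reference subspaces, eigenvalue perturbation, and subspace metric domination | The identity (C.2) |
| Pay for unknown eigenspaces | Their Appendix D: Grassmannian entropy, principal angles, graph charts, a projector decomposition, and lifting to a product space | The determinant in (C.1) |

## 5 Conclusion

The Riemannian Dimension bound follows from a moment inequality for one function and a volume ratio for one convex body. Eigenspaces enter only in choosing the center and shape of a small set of factors. No distance or measure on subspaces is needed. We have not addressed the open problem of Li and Xu on deriving (4.2) from regularity of the features.

## A Related Works

**Pointwise Bounds for Networks.** Theorems 3 and 4, apart from the small improvements noted above, are due to Li and Xu (2026). So are the Riemannian Dimension and the expansion (3.1). We also keep their device of mixing over ranks and dyadic radii, and Appendix D.2 follows their splitting into active and inactive directions. Earlier compression bounds include Arora et al. (2018), and Suzuki, Abe and Nishimura (2020), who use nearly low-rank feature covariances.

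**Pointwise Chaining.** The ball averaging in Appendix B.2 is the method of Garsia, Rodemich and Rumsey (1970), in its metric-space form (Kwapień and Rosiński, 2004; Bednorz, 2006). Other routes use PAC-Bayes (Audibert and Bousquet, 2007) or codes (Maurer, 2010; Chu and Raginsky, 2023). Xu (2026) surveys these routes and observes that the first gives pointwise Gaussian envelopes without peeling losses. Hu and Simchi-Levi (2026) remove such losses for mixed-tail processes. These two recent results concern deterministic metrics. The ball-averaging argument applies equally to a random metric once Lemma 1 is available.

**Self-Normalization.** Inequalities like Lemma 1 are well known; see de la Peña, Klass and Lai (2004). Our proof is a version of the symmetrization of Panchenko (2003), who uses convexity to average a ghost sample inside the variance.

**Factorized Priors.** Priors on products of factors are standard in Bayesian low-rank estimation (Geweke, 1996; Alquier, 2013; Mai and Alquier, 2015). What we add is the pairing of a Frobenius ball with operator-norm balls and a contraction adapted to $A$. Together they recover the eigenvalue-by-eigenvalue bound for all $A$ simultaneously.

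## B Proofs for Pointwise Generalization (Section 2)

### B.1 Proof of Lemma 1

Let $(z_i')$ be an independent copy of $S$, and let $\mathbb E'$ average over it. Put $a_i=h(z_i')-h(z_i)$ and $\zeta=\sum_ia_i/\|a\|_2$. Then

$$
n(\mathbb P-\mathbb P_n)h=\mathbb E'\big[\zeta\|a\|_2\big],\qquad\mathbb E'\|a\|_2^2\le2n(\mathbb P+\mathbb P_n)h^2 .
$$

By Cauchy–Schwarz, the exponent in the lemma is at most $\mathbb E'\zeta^2/4$. By Jensen, it suffices to show that $\mathbb Ee^{\zeta^2/4}\le\sqrt2$.

The $a_i$ are independent and symmetric. Given their absolute values, $\zeta$ is therefore a Rademacher sum whose coefficient vector has norm at most $1$. Hence $\mathbb Ee^{t\zeta}\le e^{t^2/2}$ for all real $t$. With an independent standard Gaussian $\gamma$,

$$
\mathbb Ee^{\zeta^2/4}=\mathbb Ee^{\gamma\zeta/\sqrt2}\le\mathbb Ee^{\gamma^2/4}=\sqrt2 .\qquad\square
$$

### B.2 Proof of Theorem 1

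**Step 1: One Event for All Hypotheses.** Put $u=\log(4/\delta)$ and $G(g)=(\mathbb P-\mathbb P_n)\ell(g;\cdot)$. Cauchy–Schwarz gives $|G(g)-G(g')|\le\sqrt2\,\varrho(g,g')$. Define

$$
\Theta(g,g')=\sqrt{\frac n8}\;\frac{|G(g)-G(g')|}{\varrho(g,g')}.
$$

With probability at least $1-\delta$,

$$
\iint e^{\Theta^2}\,d\pi\,d\pi\le e^u\qquad\text{and}\qquad\Big|\int G\,d\pi\Big|\le\sqrt{\frac u{2n}}.\tag{B.1}
$$

Indeed, the first inequality fails with probability at most $\sqrt2\,\delta/4$, by Lemma 1, Fubini and Markov. The second fails with probability at most $\delta/2$, by Hoeffding's inequality for the function $\int\ell(g;\cdot)\,\pi(dg)$. Fix a sample satisfying (B.1).

**Step 2: Averaging over Nested Balls.** Fix $f$ and $\alpha\in(0,1]$ for which the integral in the theorem is finite. Let $\varepsilon_k=\sqrt2\,2^{-k}$, and let $J$ be the least $k\ge0$ with $\varepsilon_k\le4\alpha$. For $1\le k\le J$, the interval $[\varepsilon_{k+1},\varepsilon_k]$ lies in $[\alpha,1]$. Monotonicity of $H$ then gives

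$$
\sum_{k=1}^J\varepsilon_k\sqrt{H(f,\varepsilon_k)}\le2\int_\alpha^1\sqrt{H(f,\varepsilon)}\,d\varepsilon.\tag{B.2}
$$

In particular, the balls $B_k=\{g:\varrho(f,g)\le\varepsilon_k\}$ have positive mass for $k\le J$. Note that $B_0=\mathcal F$. Let $m_k$ be the $\pi$-average of $G$ over $B_k$.

For $1\le k\le J$, the average of $e^{\Theta^2}$ over $B_k\times B_{k-1}$ is at most $e^{u+2H(f,\varepsilon_k)}$, by (B.1). By Jensen, the average of $\Theta$ is at most $\sqrt{u+2H(f,\varepsilon_k)}$. Since $\varrho\le3\varepsilon_k$ on this product,

$$
|m_k-m_{k-1}|\le3\varepsilon_k\sqrt{\frac8n}\Big(\sqrt u+\sqrt{2H(f,\varepsilon_k)}\Big).
$$

At the two ends of the chain, $|m_0|\le\sqrt{u/n}$ and $|G(f)-m_J|\le\sqrt2\,\varepsilon_J\le6\alpha$. Sum these bounds using (B.2) and $\sum_{k\ge1}\varepsilon_k=\sqrt2$:

$$
|G(f)|\le6\alpha+\frac{24}{\sqrt n}\int_\alpha^1\sqrt{H(f,\varepsilon)}\,d\varepsilon+13\sqrt{\frac un}.
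$$

The case $\alpha=0$ follows by letting $\alpha\downarrow0$. $\square$

## C Proof for the Factorized Prior (Section 3)

**Proof of Theorem 2.** Write $\mathcal E=\mathcal E(A;W,\varepsilon)$ and $s=s(W)$, and set

$$
\tau=\frac{\sqrt n\,\varepsilon}{\sqrt2\,s},\qquad r_l=\#\{k:\lambda_k(A_l)\ge\tau^2\}=r_{\rm eff}(A_l,s,\varepsilon),\qquad \Pi=\prod_l(d_{l-1}n).
$$

The body $K=K_{s,r}$ has dimension $N=\sum_l(d_l+d_{l-1})r_l$.

If $N=0$, then $\|W\|_A\le\tau s$, so $0\in\mathcal E$. Since $d+1\le dn$ for $n\ge2$, we have $\pi(\{0\})\ge\prod_l(d_{l-1}+1)^{-1}\ge1/\Pi$, which suffices. We may therefore assume $N\ge2$. Empty determinants equal $1$.

**Step 1: A Contracted Copy of $K$.** Let the columns of $V_l$ be orthonormal eigenvectors for the $r_l$ largest eigenvalues of $A_l$. Put $Z_l=W_lV_l$, so that $(Z,V)\in K$. Define

$$
D_l=\operatorname{diag}\Big(\tau/\sqrt{\lambda_k(A_l)}\Big)_{k\le r_l},\qquad T_l=V_lD_lV_l^\top+I-V_lV_l^\top .
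$$

Both matrices are symmetric contractions. Moreover, $\det T_l=\det D_l$ and $\|T_lA_l^{1/2}\|_{\rm op}\le\tau$.

The linear map $\Phi(X,Y)=(X_lD_l,\,T_lY_l)_{l\le L}$ thus sends $K$ into itself. By convexity,

$$
K':=(Z,V)+\tfrac16\Phi(K)\subseteq\tfrac76K .
$$

The map $\Phi$ applies $D_l$ to each of the $d_l$ rows of $X_l$, and $T_l$ to each of the $r_l$ columns of $Y_l$. Therefore

$$
\frac{\operatorname{Vol}(K')}{\operatorname{Vol}(\frac76K)}=7^{-N}\det\Phi=7^{-N}\prod_l(\det D_l)^{d_l+r_l}.\tag{C.1}
$$

**Step 2: Every Point of $K'$ Yields a Network in $\mathcal E$.** Take $(X,Y)\in K$, and set

$$
Z_l'=Z_l+\tfrac16X_lD_l,\qquad V_l'=V_l+\tfrac16T_lY_l,\qquad U_l=Z_l'V_l'^\top .
$$

Then $\operatorname{rank}U_l\le r_l$ and $\|U\|_F\le\frac{49}{36}s<\sqrt2\,s$. Using $D_lV_l^\top=V_l^\top T_l$ and $(I-V_lV_l^\top)T_l=I-V_lV_l^\top$, we obtain

$$
U_l-W_l=E_lT_l,\qquad E_l=\tfrac16X_lV_l^\top+\tfrac16Z_l'Y_l^\top-W_l(I-V_lV_l^\top).\tag{C.2}
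$$

The triangle inequality gives $\|E\|_F\le(\frac16+\frac7{36}+1)s<\sqrt2\,s$. Hence $\|U-W\|_A\le\tau\|E\|_F\le\sqrt n\,\varepsilon$, and $U\in\mathcal E$.

**Step 3: Collecting the Mass.** Since $(n+1)(d_0+1)\le3d_0n$ and $N\ge2$, the prior selects this pair $(s,r)$ with probability

$$
\frac1{(n+1)\prod_l(d_{l-1}+1)}\ge\frac1{3\Pi}\ge\frac{2^{-N}}\Pi .
$$

Multiply by (C.1) and use $r_l\le d_{l-1}$:

$$
\begin{aligned}
\log\frac1{\pi(\mathcal E)}&\le\log\Pi+N\log14+\sum_l(d_l+r_l)\sum_{k\le r_l}\log\frac{\sqrt{\lambda_k(A_l)}}\tau\\
&\le\log\Pi+\sum_l\frac{d_l+d_{l-1}}2\sum_{k\le r_l}\log\frac{8(7s)^2\lambda_k(A_l)}{n\varepsilon^2}.
\end{aligned}
$$

Finally, $7s\le C_2R_n(W)$ and $r_l\le r_{\rm eff}(A_l,C_2R_n(W),\varepsilon)$. The last line is therefore at most $d_{\rm R}(A;W,\varepsilon)$. $\square$

## D Proofs for the Generalization Bounds (Section 4)

For $n=1$ the confidence term exceeds $1$, and both theorems are trivial. Let $n\ge2$. Apply Theorem 1 to the class of all weights, with the prior of Definition 2, and work on the resulting event.

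### D.1 Proof of Theorem 3

Add the two cases of (3.1) and use the Lipschitz property of the loss. This gives

$$
\varrho(U,W)\le\frac\beta{\sqrt n}\|U-W\|_{A^{S,\mathbb P}}\quad\text{whenever (3.1) holds at }U.\tag{D.1}
$$

Thus $\mathcal E(A^{S,\mathbb P};W,\varepsilon)$ lies in the $\varrho$-ball of radius $\beta\varepsilon$ about $W$. By Theorem 2,

$$
H(W,\beta\varepsilon)\le d_{\rm R}^{S,\mathbb P}(W,\varepsilon).
$$

Use Theorem 1 with cutoff $\beta\alpha$ and rescale the variable of integration by $\beta$. This proves (4.1). $\square$

### D.2 Proof of Theorem 4

Intersect the event with (4.2). Any PSD matrix $M$ satisfies $M\preceq2P_jMP_j+2Q_jMQ_j$, because the difference is $(P_j-Q_j)M(P_j-Q_j)$. Hence $\Gamma_j^{\mathbb P}\preceq2\kappa\Gamma_j^S+2b\vartheta_jI$, and

$$
A_l^{S,\mathbb P}\preceq(1+2\kappa)A_l^S+\frac{b\,n\varepsilon^2}{C_2^2R_n(W)^2}\,I .
$$

Every $U\in\mathcal E(A^S;W,\varepsilon)$ has $\|U-W\|_F\le(1+\sqrt2)s\le C_2R_n(W)$. It follows that

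$$
\|U-W\|_{A^{S,\mathbb P}}^2\le(1+2\kappa+b)\,n\varepsilon^2 .
$$

By (D.1) and Theorem 2, $H(W,\beta\varepsilon/c_{\rm sub})\le d_{\rm R}^S(W,\varepsilon)$ for $\varepsilon\le1/\beta$. Replace $\varepsilon$ by $c_{\rm sub}\varepsilon$ and finish as in Appendix D.1. $\square$

### D.3 Other Localizations of the Transfer Hypothesis

The proofs above are complete. Li and Xu describe the domain of (3.1) in words, so we check that two other readings lead to the same theorems.

**An Empirical Output Ball.** Their Definition 2 localizes to the $U$ with $\phi(U)\le\varepsilon$, where $\phi(U)^2=\mathbb P_n\|f_L(U,\cdot)-f_L(W,\cdot)\|_2^2$. Suppose that (3.1) is assumed on this ball. For $U\in\mathcal E$, let $U_t=W+t(U-W)$.

The function $\phi(U_t)$ is continuous and vanishes at $t=0$. By (3.1), $\phi(U_t)\le\varepsilon$ implies $\phi(U_t)\le t\varepsilon$. It therefore cannot reach $\varepsilon$ before $t=1$. So the ball contains $\mathcal E$, and Definition 1 holds.

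**Only Charts Close to the Leading Eigenspaces.** Suppose that (3.1) is assumed only on charts satisfying

$$
\|(P-P')A_l^{1/2}\|_{\rm op}\le\frac{\sqrt n\,\varepsilon}{4s}
$$

in each layer. Here $P=V_lV_l^\top$ and $P'$ projects onto the subspace of the chart.

In Appendix C, replace $T_lY_l$ by $T_lY_lD_l$. Step 2 still applies, since $\|Y_lD_l\|_{\rm op}\le1$. The matrix $V_l'$ has rank $r_l$, and its range contains the rows of $U_l$. Take $P'$ to be the projector onto this range. From $(I-P')V_l=-\frac16(I-P')T_lY_lD_l$ we get

$$
\|(I-P')PA_l^{1/2}\|_{\rm op}\le\frac\tau6,\qquad\|P'(I-P)\|_{\rm op}=\|(I-P')P\|_{\rm op}\le\frac16 ,
$$

where the equality holds because $P$ and $P'$ have equal rank. Now $P-P'=(I-P')P-P'(I-P)$ and $\|(I-P)A_l^{1/2}\|_{\rm op}\le\tau$. Hence

$$
\|(P-P')A_l^{1/2}\|_{\rm op}\le\frac\tau3<\frac{\sqrt n\,\varepsilon}{4s}.
$$

Every constructed $U$ thus lies in an allowed chart. The exponent in (C.1) becomes $d_l+d_{l-1}+r_l\le2(d_l+d_{l-1})$, so these $U$ have prior mass at least $e^{-2d_{\rm R}}$. Theorems 3 and 4 then hold with $34$ in place of $24$.

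## References

- P. Alquier. Bayesian methods for low-rank matrix estimation: short survey and theoretical study. *Algorithmic Learning Theory*, 2013. Corrected version, arXiv:1306.3862.
- S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.
- J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* 8, 2007.
- W. Bednorz. A theorem on majorizing measures. *Annals of Probability* 34, 2006.
- Y. Chu and M. Raginsky. Majorizing measures, codes, and information. arXiv:2305.02960, 2023.
- V. H. de la Peña, M. J. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32, 2004.
- A. M. Garsia, E. Rodemich and H. Rumsey, Jr. A real variable lemma and the continuity of paths of some Gaussian processes. *Indiana University Mathematics Journal* 20, 1970.
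- J. Geweke. Bayesian reduced rank regression in econometrics. *Journal of Econometrics* 75, 1996.
- H. Hu and D. Simchi-Levi. Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions. arXiv:2609.01576, 2026.
- S. Kwapień and J. Rosiński. Sample Hölder continuity of stochastic processes and majorizing measures. *Seminar on Stochastic Analysis, Random Fields and Applications IV*, 2004.
- S. Li and Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.
- T. T. Mai and P. Alquier. A Bayesian approach for noisy matrix completion: optimal rate under general sampling distribution. *Electronic Journal of Statistics* 9, 2015.
- A. Maurer. Majorizing codes and measures. Unpublished manuscript, 2010.
- D. Panchenko. Symmetrization approach to concentration inequalities for empirical processes. *Annals of Probability* 31, 2003.
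- T. Suzuki, H. Abe and T. Nishimura. Compression based bound for non-compressed network: unified generalization error analysis of large compressible deep neural network. *ICLR*, 2020.
- Y. Xu. Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931, 2026.
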